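# Orthogonal Decompositions and Least Deviation with Respect to Two Convex Sets in a Normed Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $K_1,K_2$ be convex sets in a real normed space. A decomposition $z=y_1+y_2$, with $y_i\in K_i$, is called orthogonal if its deviation $\|y_1-y_2\|$ equals $\|z\|$. We prove that if every vector has exactly one orthogonal decomposition, then the sets are cones and this decomposition has least deviation. The result is stable. If orthogonal decompositions always exist and determine $y_1-y_2$ to within $\epsilon\|z\|$, then every decomposition of $z$ has deviation at least $(1-10\epsilon)\|z\|$. The linear order in $\epsilon$ is optimal. For closed convex cones in a reflexive space, under the same existence assumption, the estimate holds at each vector separately. These results complete a theorem of Luc, Martínez-Legaz and Seeger on mutually polar cones and extend it to strictly convex reflexive spaces.

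*Keywords:* Least deviation decomposition, Moreau decomposition, isosceles orthogonality, polar cones, stability

*Mathematics Subject Classification:* 41A65, 46B20, 52A41

## 1. Introduction

Luc, Martínez-Legaz and Seeger [5] studied the set
$$D(z):=\{(y_1,y_2)\in K_1\times K_2:\ y_1+y_2=z\}$$
of decompositions of a vector $z$ with respect to two convex sets in a normed space $H$. They singled out the *least deviation decompositions*, which are the pairs attaining
$$f(z):=\inf\{\|y_1-y_2\|:\ (y_1,y_2)\in D(z)\}.\tag{1.1}$$
Their work culminates in the following link with the decomposition theorem of Moreau [7]. We write $K^-$ for the negative polar cone of $K$.

**Theorem 1.1 ([5, Theorem 8.7]).** *For closed convex cones $K_1,K_2$ in a Hilbert space $H$, the conditions*

(i) *$K_1=K_2^-$ and $K_2=K_1^-$;*

(ii) *$f=\|\cdot\|$;*

(iii) *every $z\in H$ has a decomposition with $\|y_1-y_2\|=\|z\|$;*

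(iv) *every $z\in H$ has a decomposition with $\langle y_1,y_2\rangle=0$*

*satisfy* (i) ⇔ (ii) ⇒ (iii) ⇔ (iv).

The choice $K_1=K_2=H\ne\{0\}$ shows that the middle implication cannot be reversed as it stands. Soltan [10, Theorem 1.4] later proved that, for convex sets in $\mathbb R^n$, condition (iv) together with uniqueness implies (i). He asked whether this extends to infinite dimension. For closed sets in a Hilbert space his argument needs essentially no change, since it compares the given decomposition with that of Moreau.

Conditions (ii) and (iii) are meaningful for every norm, but that comparison is then unavailable. The Banach space versions of Moreau's theorem due to Alber [1] and to Combettes and Reyes [2] place the second summand in the preimage of a polar cone under a duality mapping. This preimage need not be convex, and the orthogonality involved is not the one in (iii). The recent converses of Németh and Németh [8] concern decompositions in $\mathbb R^n$ in which one summand is assumed to be a generalized metric projection.

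We call a decomposition *orthogonal* when it is as in (iii), that is, when its summands are isosceles orthogonal in the sense of James [4]. Let $\Delta(z)$ be the diameter of the set of vectors $y_1-y_2$ arising from the orthogonal decompositions of $z$. Assuming that every vector has an orthogonal decomposition, we prove two estimates.

* For arbitrary convex sets in an arbitrary real normed space (Theorem 4.1),
$$\Delta\le\epsilon\|\cdot\|\quad\Longrightarrow\quad(1-10\epsilon)\|\cdot\|\le f\le\|\cdot\|.\tag{1.2}$$
* For closed convex cones in a reflexive Banach space (Theorem 4.3),
$$0\le\|z\|-f(z)\le10\,\Delta(z)\quad\text{for every }z\in H.\tag{1.3}$$

The case $\epsilon=0$ of (1.2) shows that uniqueness reverses the implication (ii) ⇒ (iii) for every norm. It requires no closedness, completeness or conic structure. Together with a duality argument, it turns Theorem 1.1 into a full equivalence in every strictly convex reflexive space (Theorem 6.1).

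**Example 1.2.** Let $H$ be ordered by a convex cone $P$, and take $K_1=P$, $K_2=-P$. Then
$$f(z)=\inf\{\|u\|:-u\le z\le u\},$$
so $f=\|\cdot\|$ means that the norm is regular in the sense of Davies [3]. Orthogonal decompositions in this setting appear in the work of Robinson and Yamamuro [9]. By (1.2), the norm is regular as soon as every $z$ can be written in exactly one way as $a-b$, with $a,b\in P$ and $\|a+b\|=\|z\|$. The spaces $L^p$, $1\le p<\infty$, with their usual order have this uniqueness property.

The remaining sections are:

Section 2. On acute and orthogonal decompositions.
Section 3. Geometry of the set of deviation vectors.
Section 4. From uniqueness to least deviation.
Section 5. Existence and duality.
Section 6. Characterizations of mutual polarity.
Section 7. Decomposing with respect to nonconvex sets.

## 2. On Acute and Orthogonal Decompositions

Throughout, $H$ is a real normed space with closed unit ball $B$ and dual $(H^*,\|\cdot\|_*)$. Convex cones contain the origin. Sets are assumed closed only when this is stated.

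A pair $(y_1,y_2)\in D(z)$ is determined by its *deviation vector* $v=y_1-y_2$, because
$$y_1=\tfrac12(z+v),\qquad y_2=\tfrac12(z-v).\tag{2.1}$$
As in [5, Proposition 2.2], we work with the convex set of all deviation vectors,
$$V(z):=(2K_1-z)\cap(z-2K_2).$$

**Definition 2.1.** A decomposition of $z$ with deviation vector $v$ is *acute* if $\|v\|\le\|z\|$, and *orthogonal* if $\|v\|=\|z\|$. We put
$$O(z):=\{v\in V(z):\|v\|=\|z\|\},\qquad\Delta(z):=\operatorname{diam}O(z).$$
Two subsets of a normed space are *mutually obtuse* if $\|y_1+y_2\|\le\|y_1-y_2\|$ whenever $y_1$ lies in the first and $y_2$ in the second.

In a Hilbert space these terms have the same meaning as in [5]. Observe that $K_1,K_2$ are mutually obtuse exactly when $f\ge\|\cdot\|$.

Suppose now that $K_1,K_2$ are convex cones, and let $N:=K_1\cap(-K_2)$. Then $V(tz)=tV(z)$ for $t>0$, and
$$V(z)+V(z')\subseteq V(z+z'),\qquad V(z)+N\subseteq V(z),\tag{2.2}$$
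$$k\in V(k)\ \text{ for }k\in K_1,\qquad -k\in V(k)\ \text{ for }k\in K_2.\tag{2.3}$$
We shall use the hypothesis
$$\text{every }z\in H\text{ has an acute decomposition.}\tag{A}$$

Our basic device is to decompose a deviation vector and its negative.

**Lemma 2.2.** *Let $K_1,K_2$ be convex cones satisfying* (A), *and let $v\in V(z)$. There exist $c_1\in K_1$ and $c_2\in K_2$ such that*

(i) *$\|z-c_1\|\le\|v\|$ and $\|z-c_2\|\le\|v\|$;*

(ii) *$v+c_1\in V(z)$ and $v-c_2\in V(z)$;*

(iii) *$c_1-c_2\in N$.*

**Proof.** Write $v=a-b$ with $(a,b)\in D(z)$. Take acute decompositions $(y_1,y_2)$ of $v$ and $(y_1',y_2')$ of $-v$, and set
$$c_1:=2(a+y_1'),\qquad c_2:=2(b+y_2).$$
Then $z-c_1=y_2'-y_1'$ and $z-c_2=y_1-y_2$, which gives (i). The pairs $(2a+y_1',y_2')$ and $(y_1,2b+y_2)$ belong to $D(z)$ and have deviation vectors $v+c_1$ and $v-c_2$, which gives (ii). Finally,
$$c_1-c_2=2(y_1+y_1')=-2(y_2+y_2')\in N.\qquad\square$$

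**Proposition 2.3.** *Let $K_1,K_2$ be convex cones satisfying* (A).

(i) *If $f(z)<\|z\|$ for some $z$, then $N\ne\{0\}$.*

(ii) *Every $z\in H$ has an orthogonal decomposition.*

**Proof.** (i) Apply Lemma 2.2 to some $v\in V(z)$ with $\|v\|<\|z\|$. Both $c_1$ and $c_2$ are nonzero. If they differ, their difference is a nonzero element of $N$. If $c_1=c_2=c$, take $(k_1,k_2)\in D(-c)$. Then $k_1=-(c+k_2)$ and $k_1+c=-k_2$ are distinct elements of $N$.

(ii) Take $v\in V(z)$ with $\|v\|\le\|z\|$. If the inequality is strict, (i) provides a nonzero $p\in N$. The half-line $v+\mathbb R_+p$ lies in $V(z)$ and meets the sphere of radius $\|z\|$. □

## 3. Geometry of the Set of Deviation Vectors

Both (1.2) and (1.3) rest on the next lemma. It describes what must happen when $V(z)$ reaches deep into the unit ball but meets the unit sphere in a small set.

**Lemma 3.1.** *Let $K_1,K_2$ be convex cones satisfying* (A). *Suppose that $\|z\|=1$, $v\in V(z)$ and*
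$$d:=1-\|v\|>10\,\Delta(z).$$
*Let $c_1,c_2$ be as in Lemma 2.2. Then there are a unit vector $p\in N$ and a number $\mu>0$ for which one of the following holds:*

(a) *$v-c_2\in B$ and $\|c_2-\mu p\|<d/3$;*

(b) *$v+c_1\in B$ and $\|c_1+\mu p\|<d/3$.*

**Proof.** Write $V=V(z)$ and $\delta=\Delta(z)$. By Lemma 2.2 (iii) and Proposition 2.3 (i), there is a unit vector $p\in N$ with $c_1-c_2\in\mathbb R_+p$. Introduce the seminorm
$$q(x):=\operatorname{dist}(x,\mathbb Rp).$$
Choose $s>0$ such that $e:=v+sp$ has norm one. Then $e\in O(z)$. Take $\varphi\in H^*$ with $\|\varphi\|_*=\varphi(e)=1$. Since $\varphi(v)\le1-d$, we have $\varphi(p)>0$.

*Step 1: the lower part of $V$ is thin.* If $x,y\in V\cap B$, the half-lines $x+\mathbb R_+p$ and $y+\mathbb R_+p$ both meet $O(z)$. Hence
$$q(x-y)\le\delta\quad\text{for all }x,y\in V\cap B.\tag{3.1}$$
On $O(z)$ one has $\varphi\ge\varphi(e)-\delta=1-\delta$. If $x\in V$ and $\varphi(x)<1-\delta$, then $\varphi<1-\delta$ on the whole segment $[v,x]\subseteq V$, so this segment misses the unit sphere. As $\|v\|<1$, it follows that
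$$x\in V,\quad\varphi(x)<1-\delta\quad\Longrightarrow\quad x\in B.\tag{3.2}$$
In particular, $\sigma:=1-\inf_V\varphi$ belongs to $[d,2]$. Define
$$V_0:=\{x\in V:\varphi(x)\le1+2\sigma\},\qquad\omega:=\frac{3\sigma\delta}{\sigma-\delta}.$$
From $\sigma\ge d>10\delta$ we get
$$3\omega\le10\delta<d\le\sigma.\tag{3.3}$$
We claim that
$$q(x-y)\le\omega\quad\text{for all }x,y\in V_0.\tag{3.4}$$
Fix $0<\theta<(\sigma-\delta)/(3\sigma)$, so that
$$(1-\theta)(1-\sigma)+\theta(1+2\sigma)<1-\delta.$$
If $x_0\in V$ has $\varphi(x_0)$ sufficiently close to $1-\sigma$, then (3.2) places both $(1-\theta)x_0+\theta x$ and $(1-\theta)x_0+\theta y$ in $B$. Thus $\theta q(x-y)\le\delta$ by (3.1). Letting $\theta$ tend to its upper bound proves (3.4).

*Step 2: one of $v+c_1$ and $v-c_2$ belongs to $V_0$.* Assume otherwise. Then $\varphi(c_1)>2\sigma$ and $\varphi(c_2)<-2\sigma$. Choose $k_i\in[0,c_i]\subseteq K_i$ with
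$$\varphi(k_1)=2\sigma,\qquad\varphi(k_2)=-2\sigma.$$
By Lemma 2.2 (i) and convexity, $z-k_i\in B$. Hypothesis (A) therefore supplies $w_i\in V(z-k_i)\cap B$. The four points
$$v+k_1,\qquad v-k_2,\qquad w_1+k_1,\qquad w_2-k_2$$
lie in $V$: the first two by Lemma 2.2 (ii) and convexity, the last two by (2.2) and (2.3). Evaluating $\varphi$ shows that they all lie in $V_0$.

We now combine the first summand of the decomposition of $z-k_1$ with the second summand of the decomposition of $z-k_2$. That is, we set
$$a:=\tfrac12(z-k_1+w_1)\in K_1,\qquad b:=\tfrac12(z-k_2-w_2)\in K_2.$$
The remainder $r:=z-a-b$ satisfies
$$\begin{aligned}r&=\tfrac12(k_1+k_2+w_2-w_1)\\&=\big[(v+k_1)-(v-k_2)\big]-\tfrac12\big[(w_1+k_1)-(w_2-k_2)\big].\end{aligned}$$
By (3.4), $q(r)\le3\omega/2$. Write $r=\beta p+r_0$ with $\beta\in\mathbb R$ and $\|r_0\|\le3\omega/2$.

By (2.3), $|\beta|p\in V(\beta p)$. By (A), there is $w_0\in V(r_0)$ with $\|w_0\|\le3\omega/2$. Consequently, (2.2) gives
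$$x:=(a-b)+|\beta|p+w_0\in V.$$
Moreover,
$$\varphi(a-b)=-2\sigma+\tfrac12\big(\varphi(w_1)+\varphi(w_2)\big),$$
$$|\beta|\varphi(p)=|\varphi(r)-\varphi(r_0)|\le\tfrac12|\varphi(w_1)-\varphi(w_2)|+\tfrac32\omega.$$
Adding these to $\varphi(w_0)\le3\omega/2$ and using (3.3), we obtain
$$\varphi(x)\le-2\sigma+\max\{\varphi(w_1),\varphi(w_2)\}+3\omega\le1-2\sigma+3\omega<1-\sigma.$$
This contradicts the definition of $\sigma$.

*Step 3: conclusion.* Since $v\in V_0$ and $c_1-c_2\in\mathbb R_+p$, Step 2 and (3.4) give $q(c_1)=q(c_2)\le\omega$. We may thus write
$$c_i=\mu_ip+g,\qquad\mu_1\ge\mu_2,\qquad\|g\|\le\omega<d/3.$$
If $\mu_2\le0\le\mu_1$, then $g\in[c_2,c_1]$. Lemma 2.2 (i) then yields $\|z-g\|\le1-d$, whence $\|g\|\ge d$, which is impossible.

If $\mu_2>0$, then $\varphi(v-c_2)\le1-d+\omega<1-\delta$. By (3.2), alternative (a) holds with $\mu=\mu_2$. If $\mu_1<0$, the same bound applies to $\varphi(v+c_1)$, and (b) holds with $\mu=-\mu_1$. □

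## 4. From Uniqueness to Least Deviation

### 4.1. Arbitrary Convex Sets

We can now prove the main result. The passage from convex sets to cones adapts a scaling argument from Soltan's proof of [10, Theorem 1.4].

**Theorem 4.1.** *Let $K_1,K_2$ be convex subsets of a real normed space $H$, and let $\epsilon\ge0$. Suppose that*
$$O(z)\ne\emptyset\quad\text{and}\quad\Delta(z)\le\epsilon\|z\|\qquad\text{for all }z\in H.\tag{4.1}$$
*Then*
$$(1-10\epsilon)\|z\|\le f(z)\le\|z\|\qquad\text{for all }z\in H.\tag{4.2}$$
*Furthermore, for $i=1,2$ and every $y\in\mathbb R_+K_i$, there is $y'\in K_i$ with $\|y-y'\|\le\epsilon\|y\|/2$.*

**Proof.** The upper bound in (4.2) is clear. Since $O(0)\ne\emptyset$, formula (2.1) gives $0\in K_1\cap K_2$. Thus $C_i:=\mathbb R_+K_i$ is a convex cone containing $K_i$.

Any two orthogonal decompositions of $z$ relative to $(C_1,C_2)$ become, after multiplication by a small $t>0$, orthogonal decompositions of $tz$ relative to $(K_1,K_2)$. Hence $(C_1,C_2)$ also satisfies (4.1).

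Let $y\in C_1$, and let $(y_1,y_2)$ be an orthogonal decomposition of $y$ relative to $(K_1,K_2)$. Comparing it with $(y,0)$ gives $2\|y_1-y\|\le\epsilon\|y\|$. The same reasoning applies to $C_2$, so the last assertion holds.

Passing from $K_i$ to $C_i$ can only decrease $f$. For the lower bound we may therefore assume that $K_1,K_2$ are cones. If the bound fails, there are a unit vector $z$ and $v\in V(z)$ with
$$d:=1-\|v\|>10\epsilon\ge10\,\Delta(z).$$
In particular, $\epsilon<1/10$.

Apply Lemma 3.1. In case (a) put $c=c_2$ and $u=-c_2$. In case (b) put $c=u=c_1$. By (2.3) and Lemma 2.2 (i), in both cases
$$u\in O(c),\qquad\|c\|\ge d>0,\qquad\|u+\mu p\|<\|c\|/3.$$
It follows that $\mu>2\|c\|/3$. The half-line $u+\mathbb R_+p$ lies in $V(c)$, and its point $u+\mu p$ has norm less than $\|c\|$. Hence $u+tp\in O(c)$ for some $t>\mu$. Therefore
$$\Delta(c)\ge t>\tfrac23\|c\|>\epsilon\|c\|,$$
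contrary to (4.1). □

**Corollary 4.2.** *For convex sets $K_1,K_2$ in a real normed space, the following are equivalent:*

(i) *every vector has exactly one orthogonal decomposition;*

(ii) *$f=\|\cdot\|$, and every vector has exactly one least deviation decomposition.*

*In this case the two decompositions coincide and $K_1,K_2$ are cones. If the norm is strictly convex, these cones are closed.*

**Proof.** When $f=\|\cdot\|$, the orthogonal decompositions are precisely the least deviation ones. The equivalence and the conic structure thus follow from Theorem 4.1 with $\epsilon=0$.

The closures $\overline{K_1},\overline{K_2}$ remain mutually obtuse, so every orthogonal decomposition relative to them has least deviation. For a strictly convex norm there is at most one such decomposition. If $y\in\overline{K_1}$, the pair $(y,0)$ must then be the orthogonal decomposition of $y$ relative to $(K_1,K_2)$, and so $y\in K_1$. The same holds for $K_2$. □

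### 4.2. Closed Convex Cones

For closed cones, information on $\Delta$ at a single vector suffices.

**Theorem 4.3.** *Let $K_1,K_2$ be closed convex cones satisfying* (A) *in a real normed space $H$, and let $z\in H$. Assume that $H$ is reflexive, or that $\Delta(z)=0$. Then*
$$0\le\|z\|-f(z)\le10\,\Delta(z).$$

**Proof.** The first inequality and the case $z=0$ are clear, so let $\|z\|=1$. Suppose that some $v\in V(z)$ satisfies $d:=1-\|v\|>10\Delta(z)$.

The set $W:=V(z)\cap B$ is closed, bounded and convex. It is weakly compact if $H$ is reflexive. If $\Delta(z)=0$, it lies on a line by (3.1), and is compact. Choose $\psi\in H^*$ with $\|\psi\|_*=\psi(z)=1$. In either case $\psi$ attains its maximum and its minimum on $W$.

Neither extremum occurs at a point $x$ with $\|x\|<1$. Indeed, let $c_1',c_2'$ be the vectors which Lemma 2.2 associates with $x$. Then
$$\psi(c_i')=1-\psi(z-c_i')\ge1-\|x\|>0,\tag{4.3}$$
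while $x+tc_1'$ and $x-tc_2'$ belong to $W$ for small $t>0$. Both extrema are therefore attained in $O(z)$, and
$$\max_W\psi-\min_W\psi\le\Delta(z).$$

Now let $c_1,c_2$ be the vectors associated with $v$. By Lemma 3.1, $W$ contains $v+c_1$ or $v-c_2$. It also contains $v$, and $\psi(c_i)\ge d$ as in (4.3). Hence $d\le\Delta(z)$, a contradiction. □

**Corollary 4.4.** *Let $K_1,K_2$ be closed convex cones satisfying* (A) *in a real normed space. Let $U$ be the set of vectors having exactly one orthogonal decomposition. Then*
$$U\subseteq\{z:f(z)=\|z\|\},$$
*with equality if the norm is strictly convex. For any norm, density of $U$ implies $f=\|\cdot\|$.*

**Proof.** The inclusion is the case $\Delta(z)=0$ of Theorem 4.3. If $f(z)=\|z\|$, the nonempty set $O(z)$ consists of elements of least norm in $V(z)$, so it is a singleton for a strictly convex norm. Finally, $f$ is sublinear and $0\le f\le\|\cdot\|$, so $f$ is continuous. □

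The linear order in both theorems is optimal, even in the Euclidean plane.

**Example 4.5.** Let $0<\alpha<\pi/4$. Let $K_1$ and $K_2$ be the sectors of $\mathbb R^2$ with polar angles in $[-\alpha,\pi/2]$ and $[-\pi,-\pi/2]$, respectively. They contain the mutually polar cones $\mathbb R^2_+$ and $-\mathbb R^2_+$, so orthogonal decompositions always exist.

If nonzero vectors $y_i\in K_i$ are orthogonal, their angles are $(\pi/2,-\pi)$, or $(\theta,\theta-\pi/2)$ with $\theta\in[-\alpha,0]$. Hence $O(z)$ is a singleton unless the angle of $z$ lies in $[-\pi/2-\alpha,0]$. For such $z$, every element of $O(z)$ is the mirror image of $z$ in a line of inclination $\theta\in[-\alpha,0]$. Thus (4.1) holds with $\epsilon=2\sin\alpha$.

If $z$ is the sum of the unit vectors with angles $-\alpha$ and $-\pi/2$, then
$$1-\frac{f(z)}{\|z\|}\ge1-\tan\Big(\frac\pi4-\frac\alpha2\Big)=\frac\epsilon2+o(\epsilon)\qquad(\alpha\to0).$$
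The best constant in Theorems 4.1 and 4.3 therefore lies in $[1/2,10]$. We do not determine it.

**Remark 4.6.** Theorem 4.3 requires the sets to be cones. For $K_1=[0,1]$ and $K_2=H=\mathbb R$, hypothesis (A) holds and $\Delta(2)=0$, yet $f(2)=0$.

The equality in Corollary 4.4 can fail without strict convexity. For the maximum norm on $\mathbb R^2$ and $K_1=-K_2=\mathbb R^2_+$, one has $f=\|\cdot\|$. However, $((1,t),(0,-t))$ is an orthogonal decomposition of $(1,0)$ for every $t\in[0,1/2]$.

## 5. Existence and Duality

We next determine when orthogonal decompositions exist. For a nonempty closed convex set $K$, let $h_K$ be its support function and $\operatorname{bar}K:=\{\xi\in H^*:h_K(\xi)<\infty\}$ its barrier cone. If $K$ is a cone, then $\operatorname{bar}K=K^-$. If $0\in K$, its recession cone is $\operatorname{Rec}K=\{u:\mathbb R_+u\subseteq K\}$.

For cones, the equivalence (ii) ⇔ (iii) below is an instance of the known duality between normality and conormality; see Messerschmidt [6].

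**Theorem 5.1.** *Let $K_1,K_2$ be nonempty closed convex sets in a reflexive Banach space. The following are equivalent:*

(i) *every vector has an orthogonal decomposition;*

(ii) *$f\le\|\cdot\|$;*

(iii) *$0\in K_1\cap K_2$, and $\operatorname{bar}K_1,\operatorname{bar}K_2$ are mutually obtuse in $H^*$;*

(iv) *$0\in K_1\cap K_2$, and every vector has an orthogonal decomposition relative to $(\operatorname{Rec}K_1,\operatorname{Rec}K_2)$.*

**Proof.** By (2.1), a sequence of decompositions with bounded sums and bounded deviations is bounded. Passing to weakly convergent subsequences shows that the convex function $f$ is lower semicontinuous, and that (1.1) is attained whenever it is finite. In particular, (ii) forces $0\in K_1\cap K_2$. The implications (iv) ⇒ (i) ⇒ (ii) are clear.

(ii) ⇒ (iv). Fix $z$, and let $(y_1^n,y_2^n)$ be a least deviation decomposition of $nz$. Since $\|y_i^n/n\|\le\|z\|$, along a subsequence $y_i^n/n$ converges weakly to some $u_i$, for $i=1,2$. For $s\ge0$ and $n\ge s$ one has $sy_i^n/n\in K_i$, whence $su_i\in K_i$. So $u_i\in\operatorname{Rec}K_i$. Also $u_1+u_2=z$ and $\|u_1-u_2\|\le\|z\|$. The recession cones thus satisfy (A), and Proposition 2.3 applies.

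(ii) ⇒ (iii). Let $\xi_i\in\operatorname{bar}K_i$ and $M:=2h_{K_1}(\xi_1)+2h_{K_2}(\xi_2)$. For $(y_1,y_2)\in D(z)$,
$$\langle\xi_1+\xi_2,z\rangle+\langle\xi_1-\xi_2,y_1-y_2\rangle\le M.$$
Hence $\langle\xi_1+\xi_2,z\rangle\le M+\|\xi_1-\xi_2\|_*\|z\|$ for all $z$. Replacing $z$ by $tz$ and letting $t\to\infty$ gives $\|\xi_1+\xi_2\|_*\le\|\xi_1-\xi_2\|_*$.

(iii) ⇒ (ii). By [5, Proposition 6.3], for nonempty closed convex sets in a reflexive space the conjugate of $f$ is
$$f^*(w)=\inf_{\|u\|_*\le1}\{h_{K_1}(w-u)+h_{K_2}(w+u)\}.$$
It is nonnegative because $0\in K_1\cap K_2$. If $f^*(w)<\infty$, then $w-u\in\operatorname{bar}K_1$ and $w+u\in\operatorname{bar}K_2$ for some $u$ with $\|u\|_*\le1$. Obtuseness gives $\|w\|_*\le\|u\|_*\le1$. Thus $f^*$ dominates the indicator function of the dual unit ball, and $f=f^{**}\le\|\cdot\|$. □

## 6. Characterizations of Mutual Polarity

The preceding results combine into the announced extension of Theorem 1.1.

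**Theorem 6.1.** *Let $K_1,K_2$ be nonempty closed convex sets in a strictly convex reflexive Banach space $H$. The following are equivalent:*

(i) *$0\in K_1\cap K_2$, the sets $K_1,K_2$ are mutually obtuse, and so are their barrier cones;*

(ii) *$f=\|\cdot\|$;*

(iii) *every vector has exactly one orthogonal decomposition;*

(iv) *$K_1,K_2$ are cones, every vector has an acute decomposition, and the vectors having exactly one orthogonal decomposition are dense.*

*If $H$ is a Hilbert space, these conditions hold exactly when $K_1,K_2$ are mutually polar cones.*

**Proof.** Mutual obtuseness of $K_1,K_2$ means $f\ge\|\cdot\|$, so (i) ⇔ (ii) follows from Theorem 5.1. Reflexivity and strict convexity make the least deviation decomposition exist and be unique, whence (ii) ⇒ (iii). Corollary 4.2 gives (iii) ⇒ (iv), and Corollary 4.4 gives (iv) ⇒ (ii).

For closed convex cones in a Hilbert space, (i) says that $K_2\subseteq K_1^-$ and $K_1^-\subseteq(K_2^-)^-=K_2$. This is mutual polarity. □

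Closedness is automatic under uniqueness, by Corollary 4.2. Soltan's question about [10, Theorem 1.4] therefore has an affirmative answer for all convex sets.

**Corollary 6.2.** *Two convex sets in a real Hilbert space are mutually polar cones if and only if every vector has exactly one orthogonal decomposition with respect to them.*

In a Hilbert space we can also describe exactly the pairs satisfying conditions (iii) and (iv) of Theorem 1.1, and improve the constant in (1.3).

**Proposition 6.3.** *Let $K_1,K_2$ be nonempty closed convex sets in a Hilbert space. Every vector has an orthogonal decomposition if and only if $C\subseteq K_1$ and $C^-\subseteq K_2$ for some closed convex cone $C$. If this holds and $K_1,K_2$ are cones, then*
$$\|z\|^2-f(z)^2\le\|z\|\,\Delta(z)\qquad\text{for all }z\in H.\tag{6.1}$$

**Proof.** Sufficiency follows from Moreau's theorem. For necessity, Theorem 5.1 (iv) lets us pass to the recession cones. Applying Theorem 5.1 (iii) to them gives $(\operatorname{Rec}K_1)^-\subseteq\operatorname{Rec}K_2$, so we may take $C=\operatorname{Rec}K_1$.

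Now let $K_1,K_2$ be cones, so that $K_1^-\subseteq K_2$ and $K_2^-\subseteq K_1$. Let $P_i$ be the metric projection onto $K_i$. By Moreau's theorem, $2P_1z-z$ and $z-2P_2z$ belong to $O(z)$, and
$$\langle z,P_iz\rangle=\|z\|^2-\operatorname{dist}(z,K_i)^2.$$
For $(a,b)\in D(z)$ one has $\operatorname{dist}(z,K_1)\le\|b\|$ and $\operatorname{dist}(z,K_2)\le\|a\|$. Therefore
$$\|z\|\Delta(z)\ge2\langle z,P_1z+P_2z-z\rangle\ge2\big(\|z\|^2-\|a\|^2-\|b\|^2\big)=\|z\|^2-\|a-b\|^2.$$
Taking the supremum over $D(z)$ gives (6.1). □

By Example 4.5, the right-hand side of (6.1) cannot be multiplied by any constant smaller than one.

## 7. Decomposing With Respect to Nonconvex Sets

It remains to examine the role of convexity. For closed sets in a Euclidean space, it suffices to assume that one of the two is convex.

**Proposition 7.1.** *Let $K_1,K_2$ be closed subsets of the Euclidean space $\mathbb R^n$, with $K_1$ convex. If every vector has exactly one orthogonal decomposition, then $K_1,K_2$ are mutually polar convex cones.*

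**Proof.** As before, $0\in K_1\cap K_2$. Suppose $K_1$ is not a cone. Since it is the closure of its relative interior, there is a relative interior point $x$ for which $t_0:=\sup\{t:tx\in K_1\}$ is finite. Note that $t_0\ge1$ and $t_0x\in K_1$.

For $t>t_0$, let $(a_t,b_t)$ be the orthogonal decomposition of $tx$. Then $0\ne b_t\in\operatorname{span}K_1$. As $t\downarrow t_0$ these pairs remain bounded, and each cluster point is an orthogonal decomposition of $t_0x$. Hence $(a_t,b_t)\to(t_0x,0)$.

The vectors $z_t:=a_t/t_0+b_t$ lie in $\operatorname{span}K_1$ and converge to $x$, so $z_t\in K_1$ for $t$ near $t_0$. Then $(z_t,0)$ and $(a_t/t_0,b_t)$ are distinct orthogonal decompositions of $z_t$. This contradiction shows that $K_1$ is a cone.

We finish as in [10]. If $w\in K_1^-$ has orthogonal decomposition $(y_1,y_2)$, then $\|y_1\|^2=\langle w,y_1\rangle\le0$, so $w\in K_2$. The Moreau decomposition of any $b\in K_2$ relative to $(K_1,K_1^-)$ thus belongs to $D(b)$, and must equal $(0,b)$. Hence $K_2=K_1^-$. □

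From dimension three on, convexity cannot be dropped for both sets, even if they are closed cones.

**Example 7.2.** Let $T\subset\mathbb R^2$ be the union of the closed rays with angles $0$, $2\pi/3$ and $4\pi/3$. In the Euclidean space $\mathbb R^3$, put
$$K_1:=T\times\mathbb R_+,\qquad K_2:=-K_1.$$
An orthogonal decomposition of $(x,h)$ has the form $((a,s),(b,-t))$, where
$$a\in T,\quad b\in-T,\quad a+b=x,\qquad s,t\ge0,\quad s-t=h,\quad st=\langle a,b\rangle.$$
In particular $\langle a,b\rangle\ge0$. Thus either one of $a,b$ vanishes, or they lie on rays making an angle $\pi/3$.

The six rays of $T\cup(-T)$ cut the plane into six sectors of that angle. So $x$ has exactly one representation $a+b$ of this kind. The equations $s-t=h$ and $st=\langle a,b\rangle$ then have exactly one nonnegative solution.

Every vector of $\mathbb R^3$ therefore has a unique orthogonal decomposition. Yet the two cones are neither convex nor mutually obtuse, so $f\ne\|\cdot\|$. For any Hilbert space $E$, the pair $K_1\times E$, $K_2\times\{0\}$ has the same properties in $\mathbb R^3\oplus E$.
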